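\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=red,linkcolor=red]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[A Nearest Point Proof of Burstein's Bound]{A Nearest Point Proof of Burstein's Bound in Orlicz Spaces Close to $L^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider $n\geq 3$ orthogonal functions $\varphi_1,\dots,\varphi_n$ on a probability space, each bounded by $1$. Fix $\alpha>0$ and a Young function $\Phi$ that is a multiple of $u^2$ up to a threshold and equals $u^2\log^\alpha u$ beyond it. Form $I\subset[n]$ by keeping each index independently with probability $\delta=1/(e\log^{\alpha+1}n)$, and assume $\delta n>1$. A theorem of Burstein says that, with probability at least $1/4$, we have $|I|\geq\delta n$ and
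$$
\Big\|\sum_{i\in I}a_i\varphi_i\Big\|_\Phi\leq K(\alpha)\log^{\frac{\alpha}{2}}(e+\log n)\,\|a\|_2
\qquad\text{for all } a\in\mathbb{C}^n.
$$
We give a short, elementary proof, which includes Burstein's refinement for functions of small norm. Sampling covers the indicator vectors of a given size by a small number of convex sets, and Chernoff's bound is applied to just one point of each set, the point nearest the origin. No chaining, uniform convexity or iterative approximation is needed.

A variant of the argument gives the same norm bound when indices are kept with probability $1/\log^\alpha n$. For the trigonometric system, the exponent $\alpha$ in this density cannot be lowered.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Let $(\Omega,P)$ be a probability space, and write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$. For a vector $a$, $\|a\|_2$ is the Euclidean norm. Throughout, $n\geq3$, $[n]=\{1,\dots,n\}$, and $\varphi_1,\dots,\varphi_n:\Omega\to\mathbb{C}$ are orthogonal functions with $\|\varphi_i\|_\infty\leq1$. We call $I\subset[n]$ a \emph{$\delta$-random set} if the indices belong to it independently, each with probability $\delta$. The symbols $\Pr$ and $\mathbb{E}$ refer to random choices of indices. Logarithms are natural.

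\vskip 0.125in
Orthogonality controls the $L^2$ norm of $\sum a_i\varphi_i$ by $\|a\|_2$. The study of subsystems on which a stronger norm is controlled was shaped by Rudin's $\Lambda(p)$ problem \cite{Rudin60}, which Bourgain solved for $p>2$ by random selection.

\begin{theorem}[Bourgain \cite{Bourgain89}]
\label{thm:bourgain}
For each $p>2$, some set $I\subset[n]$ with $|I|\geq n^{2/p}$ satisfies $\|\sum_{i\in I}a_i\varphi_i\|_p\leq C(p)\|a\|_2$ for all $a\in\mathbb{C}^n$.
\end{theorem}

Talagrand found a second proof through majorizing measures \cite{Talagrand95}; see also \cite[Section 19.3]{Talagrand21}. We are concerned with norms that exceed the $L^2$ norm only by a logarithmic weight.

\begin{definition}
Fix $\alpha>0$, and put
$$
\Phi(u)=\begin{cases}c(\alpha)u^2,&0\leq u<u_0,\\ u^2\log^\alpha u,&u\geq u_0.\end{cases}
$$
Here $u_0\geq e$ and $c(\alpha)>0$ depend only on $\alpha$ and make $\Phi$ convex, hence a Young function. The associated Luxemburg norm is
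$$
\|f\|_\Phi=\inf\Big\{\lambda>0:\int_\Omega\Phi(|f|/\lambda)\,dP\leq1\Big\}.
$$
\end{definition}

Ryou \cite{Ryou22} proved an analogue of Theorem \ref{thm:bourgain} for characters in a class of Orlicz spaces that includes $L^p(\log L)^{p\alpha}$ with $p>2$. Iosevich and Mayeli \cite{Iosevich25}, motivated by signal recovery, asked about $p=2$. At this endpoint, Kashin and Limonova \cite{Kashin20} estimated random subsystems in terms of $\|a\|_\infty$, and Limonova \cite{Limonova23} obtained a bound in terms of $\|a\|_2$ that loses a power of $\log n$. For uniformly bounded systems, Burstein reduced the loss to a power of $\log\log n$.

\begin{theorem}[Burstein \cite{Burstein25}]
\label{thm:burstein}
Let $I$ be a $\delta$-random set, where $\delta=1/(e\log^{\alpha+1}n)$ and $\delta n>1$. With probability at least $1/4$, $|I|\geq\delta n$ and
$$
\Big\|\sum_{i\in I}a_i\varphi_i\Big\|_\Phi\leq K(\alpha)\log^{\frac{\alpha}{2}}\Big(u_0+\max_i\|\varphi_i\|_{p_1}^2\log n\Big)\|a\|_2
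\qquad\text{for all }a\in\mathbb{C}^n.
$$
The constants $K(\alpha)$ and $p_1>2$ depend only on $\alpha$.
\end{theorem}

The condition $\delta n>1$ is not written in \cite{Burstein25}. It affects only the assertion about $|I|$, and Remark \ref{rem:small} deals with the finitely many $n$ that it excludes. Burstein also showed that the factor $\log^{\alpha/2}(\log n)$ is necessary, in expectation, for random subsets of the trigonometric system.

\vskip 0.125in
The proof in \cite{Burstein25} rests on Talagrand's theorem on random restrictions of operators \cite[Theorem 19.3.1]{Talagrand21}, and so on generic chaining. The simplest earlier route that we know uses the recent greedy proof of Theorem \ref{thm:bourgain} by Burstein, Iosevich and Krause. The following is a special case of their main lemma, combined with Bessel's inequality.

\begin{proposition}[{\cite[Lemma 2.1]{BIK26}}]
\label{prop:bik}
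Let $I$ be uniformly distributed among the subsets of $[n]$ of a fixed positive size. With probability at least $1-1/(4n)$, every $g\in L^2(\Omega)$ satisfies
$$
\sum_{i\in I}|\langle g,\varphi_i\rangle|^2\leq C\Big(\log n\cdot\|g\|_{4/3}^2+\frac{|I|}{n}\|g\|_2^2\Big),
$$
where $C$ is an absolute constant.
\end{proposition}

This estimate can take the place of Talagrand's theorem. Its proof uses a smoothness inequality to run a greedy approximation of the coefficients of $g$ through all dyadic accuracies. A potential bounds the number of updates, the possible update histories are counted, and the sum of squares is rebuilt from approximate level sets. A related scheme based on entropy appears in \cite{BIK26b}.

\vskip 0.125in
We prove Theorem \ref{thm:burstein} without any of these results, and without test functions $g$. The idea is as follows. A sum $\sum_{i\in B}\varphi_i$ is determined, up to an acceptable error in $L^4$, by a small sample from $B$. The coefficient vectors compatible with a given sample form a convex set. Its point $p$ nearest the origin does not depend on $I$, and for every compatible $B\subset I$,
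$$
\|p\|_2^2\leq\langle p,\one_B\rangle\leq\sum_{i\in I}p_i.
$$
The right side is a sum of independent variables, with mean $\delta|B|$. So a single use of Chernoff's bound shows that all these sums $\sum_{i\in B}\varphi_i$ are close in $L^4$ to one function, $\sum p_i\varphi_i$, which is small in $L^2$. Summation by parts and one truncation finish the proof.

\begin{remark}
Our contribution is the nearest point step, which replaces both the chaining and the greedy construction. The other ingredients are known. The sampling is Maurey's empirical method \cite{Pisier81}, which is also used for the restricted isometry property in \cite{RV08,HR17}. Splitting a selected sum into a part controlled in $L^p$ and a part small in $L^2$ is Talagrand's strategy \cite[Section 19.3]{Talagrand21}. Truncation at a power of $\log n$ comes from \cite{Burstein25}, which follows \cite{Ryou22}. We do not reprove Proposition \ref{prop:bik} or Theorem \ref{thm:bourgain}. The argument can be short because Theorem \ref{thm:burstein} tolerates the loss of any fixed power of $\log n$ in the $L^4$ part.
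\end{remark}

\section{Results}

We begin with two standard lemmas. We then prove Theorem \ref{main}, which contains Theorem \ref{thm:burstein}. The last subsection, which is not needed for that proof, finds the best exponent in the density. We write
$$
L=\log n>1,\qquad S=\max_i\|\varphi_i\|_2\leq1,\qquad Ta=\sum_{i=1}^na_i\varphi_i,
$$
and assume $S>0$, the other case being trivial. By orthogonality and Cauchy--Schwarz,
\begin{equation}
\label{eq:basic}
\|Ta\|_2\leq S\|a\|_2\leq\|a\|_2,\qquad \|Ta\|_\infty\leq\sqrt n\,\|a\|_2.
\end{equation}
The symbol $K(\alpha)$ denotes positive constants depending only on $\alpha$, not always the same.

\subsection{Two Standard Lemmas}

\begin{lemma}[Maurey]
\label{lem:sample}
Let $B\subset[n]$ have $k\geq1$ elements, and let $m\geq1$ be an integer. There is $y\in[n]^m$ such that
$$
\Big\|T\one_B-\frac km\sum_{j=1}^m\varphi_{y_j}\Big\|_4\leq\frac{3k}{\sqrt m}.
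$$
\end{lemma}

\begin{proof}
Draw $y_1,\dots,y_m$ independently and uniformly from $B$, and put $Z_j=\varphi_{y_j}-k^{-1}T\one_B$. At almost every point of $\Omega$, the $Z_j$ are independent, centered and bounded by $2$. In the expansion of $\mathbb{E}|\sum_jZ_j|^4$, a term vanishes if some index occurs exactly once. At most $3m^2$ terms remain, each of modulus at most $16$. Integrating over $\Omega$ gives $\mathbb{E}\|\sum_jZ_j\|_4^4\leq48m^2$. Hence $\|\sum_jZ_j\|_4\leq3\sqrt m$ for some $y$, and we multiply by $k/m$.
\end{proof}

\begin{lemma}[Chernoff]
\label{lem:chernoff}
If $I$ is a $\delta$-random set, $w\in[0,1]^n$ and $t\geq0$, then
$$
\Pr\Big(\sum_{i\in I}w_i>2\delta\sum_{i=1}^nw_i+t\Big)\leq e^{-t}.
$$
\end{lemma}

\begin{proof}
Since $e^x-1\leq2x$ on $[0,1]$,
$$
\mathbb{E}\exp\Big(\sum_{i\in I}w_i\Big)=\prod_{i=1}^n\big(1+\delta(e^{w_i}-1)\big)\leq\exp\Big(2\delta\sum_{i=1}^nw_i\Big).
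$$
Now apply Markov's inequality.
\end{proof}

\subsection{Main Result}

The next lemma is the key step.

\begin{lemma}
\label{lem:sets}
Let $0<\delta\leq1$, and let $I$ be a $\delta$-random set. With probability at least $1-1/n$, every $B\subset I$ admits a decomposition $T\one_B=g+h$ with
\begin{equation}
\label{eq:sets}
\|g\|_2\leq\sqrt{6\delta|B|},\qquad\|h\|_4\leq6\sqrt{L|B|/\delta}.
\end{equation}
\end{lemma}

\begin{proof}
If $|B|<L/\delta$, take $g=0$, since $\|T\one_B\|_4\leq|B|\leq\sqrt{L|B|/\delta}$.

For each integer $k$ with $L/\delta\leq k\leq n$, put $m=\lceil\delta k/L\rceil$, so that $n^m\leq e^{\delta k+L}\leq e^{2\delta k}$. For $y\in[n]^m$, define the compact convex set
\begin{equation}
\label{eq:cells}
C_{k,y}=\Big\{x\in[0,1]^n:\ \sum_{i=1}^nx_i=k,\quad\Big\|Tx-\frac km\sum_{j=1}^m\varphi_{y_j}\Big\|_4\leq\frac{3k}{\sqrt m}\Big\}.
\end{equation}
From each nonempty $C_{k,y}$ take the point $p$ of least Euclidean norm. These points do not depend on $I$. By Lemma \ref{lem:chernoff} with $t=4\delta k$, each of them satisfies $\sum_{i\in I}p_i\leq6\delta k$, outside a single event of probability at most
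\begin{equation}
\label{eq:union}
\sum_{L/\delta\leq k\leq n}e^{2\delta k}e^{-4\delta k}\leq ne^{-2L}=\frac1n.
\end{equation}

Fix $I$ outside this event, and let $B\subset I$ have size $k\geq L/\delta$. By Lemma \ref{lem:sample}, $\one_B$ lies in some $C_{k,y}$. Let $p$ be the point taken from that set. The segment from $p$ to $\one_B$ stays in $C_{k,y}$, so minimality gives $\langle p,\one_B-p\rangle\geq0$. Therefore
$$
\|p\|_2^2\leq\langle p,\one_B\rangle\leq\sum_{i\in I}p_i\leq6\delta k.
$$
Put $g=Tp$ and $h=T\one_B-Tp$. The bound on $g$ follows from \eqref{eq:basic}. Since $\one_B$ and $p$ both lie in $C_{k,y}$, we have $\|h\|_4\leq6k/\sqrt m\leq6\sqrt{Lk/\delta}$.
\end{proof}

Summation by parts passes from indicators to arbitrary coefficients.

\begin{lemma}
\label{lem:vectors}
Suppose that $I$ satisfies the conclusion of Lemma \ref{lem:sets}. If $a\in\mathbb{C}^n$ is a unit vector supported in $I$, then $Ta=g+h$ with
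\begin{equation}
\label{eq:vectors}
\|g\|_2\leq7\sqrt{\delta L},\qquad\|h\|_4\leq17L/\sqrt\delta.
\end{equation}
\end{lemma}

\begin{proof}
Let $b$ be the positive or the negative part of $\operatorname{Re}a$ or of $\operatorname{Im}a$. Order $I$ so that the entries of $b$ read $b_1^*\geq\dots\geq b_{|I|}^*$, and put $b^*_{|I|+1}=0$. Let $B_k$ consist of the first $k$ indices in this order. Then
\begin{equation}
\label{eq:layers}
b=\sum_{k=1}^{|I|}c_k\one_{B_k},\qquad c_k=b_k^*-b_{k+1}^*\geq0.
\end{equation}
By Cauchy--Schwarz and $\sum_{k\leq n}1/k\leq2L$,
$$
\sum_kc_k\sqrt k=\sum_kb_k^*\big(\sqrt k-\sqrt{k-1}\big)\leq\sum_k\frac{b_k^*}{\sqrt k}\leq\sqrt{2L}\,\|b\|_2.
$$
The squared norms of the four vectors $b$ add up to $1$, so their norms add up to at most $2$. Decomposing each $T\one_{B_k}$ by \eqref{eq:sets} and summing, we obtain $Ta=g+h$ with $\|g\|_2\leq2\sqrt{2L}\cdot\sqrt{6\delta}$ and $\|h\|_4\leq2\sqrt{2L}\cdot6\sqrt{L/\delta}$. These bounds imply \eqref{eq:vectors}.
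\end{proof}

\begin{theorem}
\label{main}
Let $n\geq3$ and $\alpha>0$. Let $\varphi_1,\dots,\varphi_n$ be orthogonal functions on a probability space with $\|\varphi_i\|_\infty\leq1$, and put $S=\max_i\|\varphi_i\|_2$. Let $I$ be a $\delta$-random set with $\delta=1/(e\log^{\alpha+1}n)$. With probability at least $1-1/n$,
\begin{equation}
\label{eq:main}
\Big\|\sum_{i\in I}a_i\varphi_i\Big\|_\Phi\leq K(\alpha)\log^{\frac{\alpha}{2}}(u_0+S^2\log n)\,\|a\|_2\qquad\text{for all }a\in\mathbb{C}^n.
\end{equation}
If $\delta n>1$, then with probability at least $1/4$ both \eqref{eq:main} and $|I|\geq n/(e\log^{\alpha+1}n)$ hold.
\end{theorem}

\begin{remark}
Since $S\leq\max_i\|\varphi_i\|_{p_1}$, this gives Theorem \ref{thm:burstein} for every $p_1\geq2$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
Let $f=Ta$ with $\|a\|_2=1$. Put $D=L/\delta^2=e^2L^{2\alpha+3}$ and $A=\{|f|>D\}$. For $\lambda\geq1$ and $u\geq0$ we have $\Phi(u/\lambda)\leq K(\alpha)\lambda^{-2}u^2\log^\alpha(e+u)$. Also $|f|\leq D$ off $A$, while $\|f\|_2\leq S$ and $\|f\|_\infty\leq\sqrt n$ by \eqref{eq:basic}. Hence
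\begin{align*}
\|f\|_\Phi^2&\leq1+K(\alpha)\int_\Omega|f|^2\log^\alpha(e+|f|)\,dP\\
&\leq1+K(\alpha)\big(S^2\log^\alpha(e+L)+L^\alpha\|f\one_A\|_2^2\big).
\end{align*}
Since $e+L\leq S^{-2}(u_0+S^2L)$ and $u_0\geq e$, we have $\log(e+L)\leq\log(e/S^2)\log(u_0+S^2L)$. The function $s\log^\alpha(e/s)$ is bounded on $(0,1]$, so
\begin{equation}
\label{eq:truncate}
\|f\|_\Phi^2\leq K(\alpha)\big(\log^\alpha(u_0+S^2L)+L^\alpha\|f\one_A\|_2^2\big).
\end{equation}

Now let $I$ satisfy the conclusion of Lemma \ref{lem:sets}. It suffices to prove \eqref{eq:main} for unit vectors $a$ supported in $I$. Write $f=g+h$ as in Lemma \ref{lem:vectors}. Chebyshev's inequality gives $P(A)\leq D^{-2}$, so by H\"older's inequality,
\begin{equation}
\label{eq:tail}
\|f\one_A\|_2\leq\|g\|_2+P(A)^{1/4}\|h\|_4\leq7\sqrt{\delta L}+\frac{\delta}{\sqrt L}\cdot\frac{17L}{\sqrt\delta}=24\sqrt{\delta L}.
\end{equation}
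As $\delta L^{\alpha+1}=1/e$, the last term in \eqref{eq:truncate} is bounded by a constant. This proves \eqref{eq:main}.

It remains to account for the size of $I$. Its variance $n\delta(1-\delta)$ tends to infinity with $n$, so $\Pr(|I|\geq\delta n)\to1/2$ by the central limit theorem. Thus there is $n_0(\alpha)$ such that $\delta n>1$ and $\Pr(|I|\geq\delta n)-1/n\geq1/4$ whenever $n\geq n_0(\alpha)$. This settles those $n$. For $n<n_0(\alpha)$, inequality \eqref{eq:truncate} and $\|f\one_A\|_2\leq1$ give \eqref{eq:main} for \emph{every} $I$, after enlarging $K(\alpha)$. Finally, a binomial variable with mean greater than $1$ is at least its mean with probability greater than $1/4$ \cite{GM14}.
\end{proof}

\begin{remark}
\label{rem:small}
Nothing is lost by assuming $\delta n>1$. If $\delta n\leq1$, then $n<n_0(\alpha)$, so \eqref{eq:main} holds for every $I$, and $|I|\geq\delta n$ says only that $I$ is nonempty. That event has probability at most $\delta n$, which can be less than $1/4$, so some restriction is necessary for this value of $\delta$. If for these $n$ we select with probability $1/n$ instead, both conclusions hold with probability at least $1-1/e$.
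\end{remark}

\subsection{The Sharp Exponent in the Density}

Lemma \ref{lem:vectors} loses a factor $\sqrt L$ in the $L^2$ part. We can avoid its effect by taking the point of $C_{k,y}$ nearest to a small cube in place of the point nearest to the origin. For random sets of fixed size, the resulting bound also follows from \eqref{eq:truncate} and Proposition \ref{prop:bik} applied to $f\one_A$, so here too our contribution is the proof.

\begin{theorem}
\label{thm:dense}
Let $n$, $\alpha$, $(\varphi_i)$ and $S$ be as in Theorem \ref{main}, and let $I$ be a $\theta$-random set with $0<\theta\leq1$. With probability at least $1-1/n$, every $a\in\mathbb{C}^n$ satisfies
$$
\Big\|\sum_{i\in I}a_i\varphi_i\Big\|_\Phi\leq K(\alpha)\Big(\log^{\frac{\alpha}{2}}(u_0+S^2\log n)+\sqrt\theta\,\log^{\frac{\alpha}{2}}n\Big)\|a\|_2.
$$
In particular, \eqref{eq:main} holds with this probability when $\theta=1/\log^\alpha n$.
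\end{theorem}

\begin{proof}
Keep $\delta=1/(eL^{\alpha+1})$ and the sets \eqref{eq:cells}. From each nonempty $C_{k,y}$, take a minimizer $p$ of $F(x)=\sum_i\max(x_i-2\theta,0)^2$. Write $p=q+r$, where $r_i=\min(p_i,2\theta)$. Then $q\in[0,1]^n$ and $\nabla F(p)=2q$. By Lemma \ref{lem:chernoff} and \eqref{eq:union}, with probability at least $1-1/n$ all these vectors $q$ satisfy $\sum_{i\in I}q_i\leq2\theta\sum_{i=1}^nq_i+4\delta k$. Fix such an $I$.

Let $B\subset I$ have size $k\geq L/\delta$, and choose $C_{k,y}$ containing $\one_B$. Minimality gives $\langle q,\one_B-p\rangle\geq0$, so
$$
\|q\|_2^2+2\theta\sum_{i=1}^nq_i=\langle q,p\rangle\leq\langle q,\one_B\rangle\leq2\theta\sum_{i=1}^nq_i+4\delta k.
$$
Hence $\|q\|_2^2\leq4\delta k$. With $r_B=r$, the decomposition $T(\one_B-r_B)=Tq+T(\one_B-p)$ therefore obeys \eqref{eq:sets}. When $|B|<L/\delta$, put $r_B=0$ and use $g=0$ as before.

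In both cases, the entries of $r_B$ lie in $[0,2\theta]$ and sum to at most $|B|$. So for $B\subset B'\subset I$,
$$
\langle r_B,r_{B'}\rangle\leq2\theta|B|=2\theta\langle\one_B,\one_{B'}\rangle.
$$
The sets in \eqref{eq:layers} are nested and $c_k\geq0$, so expanding the square gives $\|\sum_kc_kr_{B_k}\|_2^2\leq2\theta\|b\|_2^2$.

Now repeat the proof of Lemma \ref{lem:vectors}, decomposing $T(\one_{B_k}-r_{B_k})$ and moving the four sums $T\sum_kc_kr_{B_k}$ into $g$. We obtain \eqref{eq:vectors} with $2\sqrt{2\theta}\leq3\sqrt\theta$ added to the bound on $\|g\|_2$. Thus \eqref{eq:tail} becomes $\|f\one_A\|_2\leq24\sqrt{\delta L}+3\sqrt\theta$, and \eqref{eq:truncate} completes the proof.
\end{proof}

\begin{remark}
The classical test with equal coefficients shows that the second term is needed. Let $\varphi_j(x)=e^{2\pi\mathrm{i}jx}$ on $[0,1]$, let $I\subset[n]$ be any nonempty set, and put $f=|I|^{-1/2}\sum_{j\in I}\varphi_j$. Then $\operatorname{Re}f\geq\sqrt{|I|}/2$ on $[0,1/(6n)]$, so the number $u=\sqrt{|I|}/(2\|f\|_\Phi)$ satisfies $\Phi(u)\leq6n$. Hence either $u\leq\max(u_0,n^{1/4})$ or $u^2(L/4)^\alpha\leq6n$. In both cases $u^2\leq K(\alpha)n/L^\alpha$, that is,
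$$
\|f\|_\Phi\geq\frac1{K(\alpha)}\sqrt{\frac{|I|}{n}}\,\log^{\frac{\alpha}{2}}n.
$$
So for fixed $\rho<\alpha$ and large $n$, no set of size at least $n/\log^\rho n$ satisfies \eqref{eq:main} for this system.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Bourgain89}
J. Bourgain, \emph{Bounded orthogonal systems and the $\Lambda(p)$-set problem}, Acta Math. \textbf{162} (1989), 227--245.

\bibitem{Burstein25}
W. Burstein, \emph{$\Lambda_p$ style bounds in Orlicz spaces close to $L^2$}, arXiv:2505.00155 (2025), revised version with exponent $\alpha/2$.

\bibitem{BIK26}
W. Burstein, A. Iosevich and B. Krause, \emph{Bourgain's $\Lambda(p)$ selection theorem: a greedy proof with polynomial failure bounds}, arXiv:2609.12566 (2026).

\bibitem{BIK26b}
W. Burstein, A. Iosevich and B. Krause, \emph{A hierarchical online-compression approach to proportional subsets of bounded orthonormal systems}, arXiv:2610.39025 (2026).

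\bibitem{GM14}
S. Greenberg and M. Mohri, \emph{Tight lower bound on the probability of a binomial exceeding its expectation}, Statist. Probab. Lett. \textbf{86} (2014), 91--98.

\bibitem{HR17}
I. Haviv and O. Regev, \emph{The restricted isometry property of subsampled Fourier matrices}, arXiv:1507.01768 (2015).

\bibitem{Iosevich25}
A. Iosevich and A. Mayeli, \emph{Uncertainty principles, restriction, Bourgain's $\Lambda_q$ theorem, and signal recovery}, Appl. Comput. Harmon. Anal. \textbf{76} (2025), 101734.

\bibitem{Kashin20}
B. S. Kashin and I. V. Limonova, \emph{Weakly lacunary orthogonal systems and properties of the maximal partial sum operator for subsystems}, Proc. Steklov Inst. Math. \textbf{311} (2020), 152--170.

\bibitem{Limonova23}
I. V. Limonova, \emph{Dense weakly lacunary subsystems of orthogonal systems and maximal partial sum operator}, Sb. Math. \textbf{214} (2023), 1560--1584.

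\bibitem{Pisier81}
G. Pisier, \emph{Remarques sur un r\'esultat non publi\'e de B. Maurey}, S\'eminaire d'Analyse Fonctionnelle 1980--1981, Exp. V, \'Ecole Polytechnique, Palaiseau, 1981.

\bibitem{RV08}
M. Rudelson and R. Vershynin, \emph{On sparse reconstruction from Fourier and Gaussian measurements}, Comm. Pure Appl. Math. \textbf{61} (2008), 1025--1045.

\bibitem{Rudin60}
W. Rudin, \emph{Trigonometric series with gaps}, J. Math. Mech. \textbf{9} (1960), 203--227.

\bibitem{Ryou22}
D. Ryou, \emph{A variant of the $\Lambda(p)$-set problem in Orlicz spaces}, Math. Z. \textbf{302} (2022), 2545--2566.

\bibitem{Talagrand95}
M. Talagrand, \emph{Sections of smooth convex bodies via majorizing measures}, Acta Math. \textbf{175} (1995), 273--300.

\bibitem{Talagrand21}
M. Talagrand, \emph{Upper and Lower Bounds for Stochastic Processes: Decomposition Theorems}, 2nd ed., Springer, 2021.

\end{thebibliography}

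\end{document}
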